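\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TECSP}{\mathrm{TECSP}}
\DeclareMathOperator{\conv}{conv}

\title[Short proofs for two-edge-connected subgraph polytopes]
{Short proofs for facets of the two-edge-connected subgraph polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a graph $G$, let $\TECSP(G)$ be the polytope whose vertices encode the
$2$-edge-connected, not necessarily spanning, subgraphs of $G$. Bruckamp,
Chimani, and Juhnke gave an integer programming formulation for this polytope
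and determined which of its inequalities define facets. We give a short and
self-contained proof of their characterization. It requires no dimension
formula, no construction of linearly independent vectors, and no description of
the cycle polytope. Instead, we write each cycle as a combination of three
$2$-edge-connected subgraphs through a prescribed edge, and apply this after a
contraction. The same approach covers their two further families of facets.
\end{abstract}

\maketitle

\section{Introduction}

A network that is to survive the failure of any single link has to be
$2$-edge-connected. If it need not reach every site, then choosing the best such
network in a weighted graph $G=(V,E)$ amounts to linear optimization over the
\emph{$2$-edge-connected subgraph polytope}
\[
  \TECSP(G)\coloneqq\conv\{\chi^H \mid H\subseteq E \text{ is the edge set of a
  $2$-edge-connected subgraph}\},
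\]
where $\chi^H\in\{0,1\}^E$ is the incidence vector of $H$, and $H=\emptyset$ is
allowed.

In \cite{BCJ24}, Bruckamp, Chimani, and Juhnke show that the box, asymmetric
cut, and connectivity cut inequalities describe the lattice points of this
polytope. Their main result says which of these inequalities define facets, and
its central part is the case of the connectivity cut inequalities
\cite[Theorem~3.5]{BCJ24}. Their proof of this case, the only one we are aware
of, counts dimensions. It first determines $\dim(\TECSP(G))$ and treats
$x_e\le1$ by means of a partial order on the coparallel classes. It then
describes the bridge trees of both sides of the cut, follows how coparallel
classes merge in subgraphs, and constructs linearly independent vectors in three
cases.

In this article, we replace these steps by two identities. Let $a\in\R^E$ vanish
on the face in question; we have to show that it vanishes on the polytope. If a
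trail $P$ through an edge $e$ is attached to a cycle $Z$ and divides it into the
arcs $Z_1$ and $Z_2$, then
\begin{equation}\label{eq:theta}
  a(Z)=2a(P\cup Z)-a(P\cup Z_1)-a(P\cup Z_2).
\end{equation}
Hence, the weights of the subgraphs through $e$ determine the weights of all
cycles. We use this after contracting a suitable edge set $A$ on one side of the
cut, and again after contracting a set $B$ on the other side. The two
conclusions are combined by
\begin{equation}\label{eq:glue}
  a(H)=a(H\setminus A)+a(H\setminus B)-a((H\cup A)\setminus B)+a(A),
\end{equation}
which holds for all $H\subseteq E$ and all disjoint $A,B\subseteq E$.

In \cite{BG86}, the cycle polytope of a binary matroid is studied. The facet
theorem for the asymmetric cut inequalities is deduced in \cite{BCJ24} from a
corrected form of the nonredundant description given there. These inequalities
also occur in the description of the cone of cycles in \cite{Sey79}. We give a
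direct proof that uses neither result. For the spanning version of $\TECSP(G)$
see \cite{Mah94,BM95}, and for cactus graphs see \cite{BCJ23}.

In \cite[Proposition~2.1]{God93}, the linear hull of the cycles of a graph is
determined; see also \cite[Theorem~4.1]{BG86}. Lemma~\ref{lem:average} is a
consequence of this, and the averaging proof we include is folklore. Comparing
the cycles formed by an edge and two edge-disjoint paths between its ends is a
known device as well, see \cite[Lemma~3.1]{ACDG20}. We use it for the asymmetric
cuts, and \eqref{eq:theta} is a variant in which all sets on the right contain
$e$.

We close this section by stating what is taken from \cite{BCJ24}. All theorems
of Section~\ref{sec:facets} are due to its authors. The easy parts, namely
validity, the cases in which no facet arises, the reduction to a box inequality,
and the lattice points, follow their arguments, and the subgraphs used for the
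odd stars are theirs. Our contribution lies in the proofs that the stated
conditions are sufficient.

\smallskip

\paragraph{\textbf{Organization}} Section~\ref{sec:prelim} fixes notation and
proves two lemmas on edge weights. Section~\ref{sec:facets} treats the five
families of inequalities. The main result is Theorem~\ref{thm:cci}, whose proof
can be read directly after Section~\ref{sec:prelim} and
Theorem~\ref{thm:upper}. Section~\ref{sec:conclusion} ends with a question.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and may have loops and parallel edges. Paths may consist of a
single vertex. We identify paths, trails, and cycles with their edge sets, and
write $V(H)$ for the set of ends of the edges in $H$. A \emph{weighting} is a
vector $a\in\R^E$. We put $a(H)\coloneqq\sum_{e\in H}a_e$ and say that $a$
\emph{vanishes} on $H$ if $a(H)=0$.

For $\emptyset\subsetneq S\subsetneq V$, the \emph{cut} $\delta(S)$ consists of
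the edges between $S$ and $V\setminus S$, and a \emph{$k$-cut} is a cut with $k$
edges. In a connected graph, $\delta(S)$ is inclusion-wise minimal exactly when
the induced subgraphs $G[S]$ and $G[V\setminus S]$ are connected. An edge set is
\emph{even} if every vertex has even degree in it. Such a set is a disjoint
union of cycles.

\begin{definition}
An edge set is \emph{bridgeless} if it is a union of cycles or, equivalently, if
no cut meets it in exactly one edge. It is \emph{feasible} if it is empty, or
bridgeless and connected.
\end{definition}

Thus, the feasible sets correspond to the vertices of $\TECSP(G)$. By Menger's
theorem, any two vertices of a feasible set are joined by two edge-disjoint
paths within it. As in \cite[Section~3]{BCJ24}, the graph $G=(V,E)$ is
$2$-edge-connected from now on, and $E\neq\emptyset$.

For a feasible set $B\neq\emptyset$, let $G/B$ arise from $G$ by deleting the
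edges of $B$ and identifying $V(B)$ to a single vertex $b$. Every cut of $G/B$
is a cut of $G$, and every cycle of $G/B$ extends to a cycle of $G$ by edges of
$B$. This gives the last two of the following facts, and the first one is clear.

\begin{observation}\label{obs:basic}
\leavevmode
\begin{enumerate}[(i)]
\item The union of two feasible sets with a common vertex is feasible.
\item If $H$ is bridgeless in $G$, then $H\setminus B$ is bridgeless in $G/B$.
In particular, $G/B$ is $2$-edge-connected.
\item If $H$ is feasible in $G/B$ and $b\in V(H)$, then $H\cup B$ is feasible
in $G$.
\end{enumerate}
\end{observation}

The \emph{coparallel class} $C_e$ of an edge $e$ consists of $e$ and the edges
that form a $2$-cut with $e$, i.e., of $e$ and the bridges of $G-e$. In
particular, $E\setminus C_e$ is bridgeless. The classes partition $E$, because
the symmetric difference of two distinct cuts is a cut. Every feasible set is a
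union of classes, because it contains both or none of the edges of a $2$-cut.

\subsection{Vanishing weightings}

Given an inequality $c^\top x\le\beta$ that is valid for $\TECSP(G)$, we call a
set $H$ \emph{tight} if it is feasible and $c(H)=\beta$. We recognize facets by
the standard indirect method, in the following form.

\begin{observation}\label{obs:facet}
A valid inequality $c^\top x\le\beta$ defines a facet in each of these cases:
\begin{enumerate}[(i)]
\item $\beta>0$, and every weighting that vanishes on all tight sets vanishes on
all feasible sets;
\item $\beta=0$, the set $E$ is not tight, and every weighting that vanishes on
all tight sets agrees with a multiple of $c$ on all feasible sets.
\end{enumerate}
\end{observation}

Indeed, $\TECSP(G)$ contains the origin, so its affine hull is a linear space
$L$. In case~(i), the face spans $L$ and its affine hull misses the origin. In
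case~(ii), the face contains the origin and spans a hyperplane of $L$. Either
way, its dimension is $\dim(L)-1$.

\begin{lemma}\label{lem:average}
A weighting that vanishes on all cycles vanishes on all bridgeless sets.
\end{lemma}

\begin{proof}
Let $a$ be the weighting, let $H$ be bridgeless, and let $\mathcal Z$ be the
family of even subsets of $H$. Taking the symmetric difference with a cycle of
$H$ through $e\in H$ shows that $e$ lies in exactly half of the members of
$\mathcal Z$. Hence,
$\frac12|\mathcal Z|\,a(H)=\sum_{Z\in\mathcal Z}a(Z)=0$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $e$ be an edge of a $2$-edge-connected graph. A weighting that vanishes on
all feasible sets containing $e$ vanishes on all bridgeless sets.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:average}, it suffices to consider a cycle $Z$ with
$e\notin Z$. Subdivide $e$, take two edge-disjoint paths from the new vertex to
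$Z$, and stop each at its first vertex on $Z$. Together they give a trail $P$
that contains $e$, contains no edge of $Z$, and has both ends on $Z$. These ends
divide $Z$ into two arcs $Z_1$ and $Z_2$, one of which is empty if the ends
coincide. The closed trails $P\cup Z_1$ and $P\cup Z_2$ and their union
$P\cup Z$ are feasible and contain $e$. By \eqref{eq:theta}, $Z$ has weight
zero.
\end{proof}

\section{Facets}\label{sec:facets}

In each proof, $\F$ is the face defined by the inequality of the theorem, and
tightness refers to this inequality. To show that $\F$ is not a facet, we
exhibit a proper face that strictly contains it.

\subsection{The box inequalities}

We start with the bounds $0\le x_e\le1$.

\begin{theorem}[{\cite[Theorem~3.1]{BCJ24}}]\label{thm:lower}
For $e\in E$, the bound $x_e\ge0$ is facet-defining for $\TECSP(G)$ if and only
if no $3$-cut contains $e$.
\end{theorem}

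\begin{proof}
Suppose that $\{e,g,h\}$ is a $3$-cut. Fix a cycle $Z$ through $e$. It contains
exactly one of $g$ and $h$, say $g$. The valid inequality $x_g-x_h-x_e\le0$
holds with equality on $\F$ and at $\chi^Z\notin\F$, but not at $\chi^E$. Hence,
$\F$ is not a facet.

Suppose now that no $3$-cut contains $e$, and let $a$ vanish on all tight sets.
Summing over components, we see that $a$ vanishes on all bridgeless sets
avoiding $e$. Let $f\notin C_e$. An edge $g\neq e,f$ is a bridge of $G-\{e,f\}$
exactly when it lies in a cut contained in $\{e,f,g\}$, which by assumption
means $g\in C_e\cup C_f$. Thus, both $E\setminus(C_e\cup C_f)$ and
$E\setminus C_e$ are bridgeless, and so $a(C_f)=0$. It follows that
$a(H)=a(C_e)\chi^H_e$ for all feasible $H$, and
Observation~\ref{obs:facet}(ii) applies.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.2]{BCJ24}}]\label{thm:upper}
For every $e\in E$, the bound $x_e\le1$ is facet-defining for $\TECSP(G)$.
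\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:root} and Observation~\ref{obs:facet}(i).
\end{proof}

\subsection{The asymmetric cut inequalities}

A feasible set never meets a cut in exactly one edge. Therefore, the
\emph{asymmetric cut inequality}
\begin{equation}\label{eq:asym}
  x_e-x(\delta(S)\setminus\{e\})\le0
\end{equation}
is valid for every cut $\delta(S)$ and every $e\in\delta(S)$.

\begin{theorem}[{\cite[Theorem~3.4]{BCJ24}}]\label{thm:asym}
Let $D=\delta(S)$ be a minimal cut with $|D|\ge3$, let $T=V\setminus S$, and let
$e\in D$. Then \eqref{eq:asym} is facet-defining for $\TECSP(G)$ if and only if
the coparallel class of each bridge of $G[S]$ or $G[T]$ meets $D$.
\end{theorem}

\begin{proof}
Suppose that the class of a bridge $f$ of, say, $G[S]$ misses $D$. Let $S_1$ and
$S_2$ be the vertex sets of the components of $G[S]-f$, and write
$\delta(S_i)=D_i\cup\{f\}$ with $D_i\subseteq D$ and $e\in D_1$. Then
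$|D_1|,|D_2|\ge2$, and \eqref{eq:asym} is the sum of the valid inequalities
\[
  x_e-x(D_1\setminus\{e\})-x_f\le0\qquad\text{and}\qquad x_f-x(D_2)\le0.
\]
The face of the first one therefore contains $\F$, and it misses $\chi^E$. It
also contains $\chi^Z\notin\F$, where $Z$ is a cycle in $G[S_2\cup T]$ through
two edges of $D_2$. Hence, $\F$ is not a facet.

Suppose now that the condition holds, and let $a$ vanish on all tight sets.
Moving weight within a coparallel class does not change the weight of any
feasible set, so we may assume that all bridges of $G[S]$ and $G[T]$ have weight
zero. After subtracting a multiple of the coefficient vector of \eqref{eq:asym},
we also have $a_e=0$. Call the ends of the edges of $D$ \emph{terminals}.

\medskip
\noindent\textbf{Claim}: Every path in $G[S]$ or $G[T]$ between two terminals
has weight zero.

\medskip
\noindent\textit{Proof.} By symmetry, we only consider $G[S]$. Double each of
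its bridges, giving the copy weight zero. The resulting graph $G'$ is
$2$-edge-connected. Its cycles, and hence its even sets, have weight zero, since
the cycles of $G[S]$ are tight.

Let $s$ be the end of $e$ in $S$, and let $u\in S\setminus\{s\}$ be an end of
some $g\in D$. The edges $e$ and $g$ and a fixed path in $G[T]$ complete every
$s$-$u$-path of $G[S]$ to a tight cycle. Thus, all $s$-$u$-paths of $G'$ have
the same weight. This weight is zero, because two edge-disjoint ones form an
even set.

Now let $Q$ be a path between arbitrary terminals. Take edge-disjoint paths
$R_1,R_2$ in $G'$ from $s$ to $Q$, and stop $R_i$ at its first vertex $q_i$ on
$Q$. Each of the two parts into which $q_i$ divides $Q$ extends $R_i$ to a path
from $s$ to a terminal. Hence, both parts have weight $-a(R_i)$, which must then
be $a(Q)/2$. As this holds for $i=1,2$, the subpath $Q'$ between $q_1$ and $q_2$
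has weight zero. The even set $R_1\cup R_2\cup Q'$ thus has weight $-a(Q)$, and
so $a(Q)=0$.\hfill$\blacksquare$

\medskip
For $g\in D\setminus\{e\}$, a cycle meeting $D$ exactly in $\{e,g\}$ is tight,
so the claim gives $a_g=0$. Every cycle either avoids $D$ and is tight, or
consists of edges of $D$ and paths as in the claim. Hence, $a$ vanishes on all
cycles, and we conclude by Lemma~\ref{lem:average} and
Observation~\ref{obs:facet}(ii).
\end{proof}

\subsection{The connectivity cut inequalities}

Let $D=\delta(S)$ be a cut, let $T=V\setminus S$, and let $e_1$ and $e_2$ be
edges of $G[S]$ and $G[T]$, respectively. A feasible set containing $e_1$ and
$e_2$ has at least two edges in $D$. Hence, the \emph{connectivity cut
inequality}
\begin{equation}\label{eq:cci}
  2x_{e_1}+2x_{e_2}-x(D)\le2
\end{equation}
is valid. A feasible set is tight if and only if it contains exactly one of
$e_1,e_2$ and no edge of $D$, or both of them and exactly two edges of $D$.

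Suppose that $D$ is minimal, and let $f\notin\{e_1,e_2\}$ be a bridge of $G[W]$,
where $W\in\{S,T\}$. One of the two components of $G[W]-f$ contains neither
$e_1$ nor $e_2$. We write $\delta(W,f)$ for the set of edges of $D$ incident to
this component. It is nonempty, since $f$ is not a bridge of $G$.

\begin{theorem}[{\cite[Theorem~3.5]{BCJ24}}]\label{thm:cci}
Let $D=\delta(S)$ be a minimal cut, and let $T$, $e_1$, and $e_2$ be as above.
Then \eqref{eq:cci} is facet-defining for $\TECSP(G)$ precisely in the following
two cases:
\begin{enumerate}[(i)]
\item $|D|=2$, and at least one of $e_1,e_2$ is a bridge of $G-D$;
\item neither $e_1$ nor $e_2$ is a bridge of $G-D$, and $|\delta(W,f)|=1$ for
each $W\in\{S,T\}$ and each bridge $f$ of $G[W]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Up to exchanging $S$ and $T$, the following three claims cover all cases.

\medskip
\noindent\textbf{Claim 1}: If $e_1$ is a bridge of $G[S]$, then $\F$ is a facet
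if and only if $|D|=2$.

\medskip
\noindent\textit{Proof.} If $|D|=2$, then $e_1$ forms a $2$-cut with each edge
of $D$. On the polytope, \eqref{eq:cci} thus reads $x_{e_2}\le1$, and
Theorem~\ref{thm:upper} applies. Let $|D|\ge3$. No feasible set within $G[S]$
contains $e_1$, so all tight sets contain $e_2$. Hence, the proper face
$x_{e_2}=1$ contains $\F$, and it also contains
$\chi^E\notin\F$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Claim 2}: If $G[S]$ has a bridge $f\neq e_1$ with
$|\delta(S,f)|\ge2$, then $\F$ is not a facet.

\medskip
\noindent\textit{Proof.} Let $S'$ be the vertex set of the component of $G[S]-f$
containing $e_1$. Then \eqref{eq:cci} is the sum of the valid inequalities
$2x_{e_1}+2x_{e_2}-x(\delta(S'))\le2$ and $x_f-x(\delta(S,f))\le0$. The face of
the latter contains $\F$ and $\chi^\emptyset\notin\F$, but not
$\chi^E$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Claim 3}: If (ii) holds, then $\F$ is a facet.

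\medskip
\noindent\textit{Proof.} Since $e_1$ and $e_2$ lie on cycles of $G-D$, there are
maximal feasible sets $A\ni e_1$ of $G[S]$ and $B\ni e_2$ of $G[T]$. Both are
tight. We use the remaining part of (ii) only to show the following.
\begin{itemize}
\item[$(*)$] A cycle of $G/B$ that meets $D$ contains exactly two edges of $D$,
the contracted vertex $b$, and a vertex of $A$.
\end{itemize}
Each component of $G[S]-V(A)$ is joined to $V(A)$ by exactly one edge, as two
such edges would lie on a cycle of $G[S]$ enlarging $A$. This edge is a bridge
of $G[S]$, so by (ii) the component is incident to only one edge of $D$. The
same holds for $T$ and $B$. Hence, between two consecutive edges of $D$, a cycle
of $G/B$ visits $V(A)$ if it runs through $S$, and visits $b$ otherwise. As it
visits $b$ only once, $(*)$ follows.

Let $a$ vanish on all tight sets, and let $Z$ be a cycle of $G/B$. We show that
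$a(Z)=0$. Among the feasible sets of $G/B$ with at most two edges in $D$, choose
a maximal one $K$ containing $Z$; this is possible by $(*)$. Then $K$ meets $D$.
Otherwise, some edge outside $K$ would have an end in $V(K)$, and by $(*)$ we
could add any cycle through this edge to $K$. Thus, $K$ contains a cycle meeting
$D$, and hence a vertex of $A$. By maximality, $e_1\in A\subseteq K$.

Consider a feasible set $H$ of $G/B$ with $e_1\in H\subseteq K$. If $H$ avoids
$D$, then it lies in $G[S]$ and is tight. Otherwise, by $(*)$, it contains $b$
and exactly two edges of $D$, so $H\cup B$ is tight by
Observation~\ref{obs:basic}(iii). As $a(B)=0$, we get $a(H)=0$ in both cases.
Lemma~\ref{lem:root}, applied to the graph $(V(K),K)$ and the edge $e_1$, yields
$a(Z)=0$.

By Lemma~\ref{lem:average}, $a$ vanishes on all bridgeless sets of $G/B$ and,
symmetrically, on all bridgeless sets of $G/A$. If $H$ is feasible in $G$, then
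$H$ and $H\cup A$ are bridgeless. By Observation~\ref{obs:basic}(ii) and
$a(A)=0$, each term on the right-hand side of
\[
  a(H)=a(H\setminus A)+a(H\setminus B)-a((H\cup A)\setminus B)+a(A)
\]
is zero. Hence, Observation~\ref{obs:facet}(i) applies.\hfill$\blacksquare$

\medskip
This completes the proof.
\end{proof}

The three families considered so far form the integer programming formulation.

\begin{theorem}[{\cite[Theorem~3.6]{BCJ24}}]\label{thm:lattice}
The lattice points of $[0,1]^E$ that satisfy all inequalities \eqref{eq:asym}
and \eqref{eq:cci} are exactly the incidence vectors of the feasible sets.
\end{theorem}

\begin{proof}
We have seen that the inequalities are valid. Conversely, let $\chi^H$ satisfy
them. By \eqref{eq:asym}, $H$ is bridgeless. If two edges $e_1,e_2$ belonged to
different components of $H$, then \eqref{eq:cci} would fail for the vertex set
$S$ of the component containing $e_1$.
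\end{proof}

\subsection{The coparallel class inequalities}

The last two families are not part of the formulation, but they have short
proofs as well. Let $C$ be a coparallel class, and let $A_1,\dots,A_r$ be the
nonempty edge sets of the components of $G-C$. They are feasible, and each of
them shares a vertex with $C$. A nonempty feasible set either lies in one $A_j$
or contains $C$. Hence, for $f\in C$ and $e_j\in A_j$, the \emph{coparallel
class inequality}
\begin{equation}\label{eq:cpc}
  x_{e_1}+\dots+x_{e_r}-(r-1)x_f\le1
\end{equation}
is valid.

\begin{theorem}[{\cite[Theorem~3.7]{BCJ24}}]
Every inequality \eqref{eq:cpc} is facet-defining for $\TECSP(G)$.
\end{theorem}

\begin{proof}
Let $a$ vanish on all tight sets. As $E$ and all $A_j$ are tight, we have
$a(A_j)=0$ and $a(C)=0$. Fix $i$, and let $H\ni e_i$ be feasible. If
$H\subseteq A_i$, then $H$ is tight, and otherwise $H\cup\bigcup_{j\neq i}A_j$
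is tight. In both cases $a(H\cap A_i)=0$. Now apply Lemma~\ref{lem:root} to the
weighting that equals $a$ on $A_i$ and is zero elsewhere. It gives
$a(H\cap A_i)=0$ for every feasible $H$. Summing over $i$ and using $a(C)=0$, we
obtain $a(H)=0$, as required by Observation~\ref{obs:facet}(i).
\end{proof}

\subsection{The odd star inequalities}

Let $G=K_n$ with $n\ge4$, and fix a vertex $v$. For even $n$, the \emph{odd star
inequality} is
\begin{equation}\label{eq:even}
  x(\delta(\{v\}))-x(E(K_n-v))\le\frac{n-2}{2}.
\end{equation}
For odd $n$, fix in addition an edge $h=w_1w_2$ of $K_n-v$, and let $f=vw_1$.
The odd star inequality is then
\begin{equation}\label{eq:odd}
  x(\delta(\{v\})\setminus\{f\})-x_f-x(E(K_n-v)\setminus\{h\})\le\frac{n-3}{2}.
\end{equation}

To see that these are valid, let $H$ be feasible, and consider a component of
$(V(H),H)-v$ with $m$ vertices. As $H$ has no vertex of degree one, $m\ge2$.
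Among the edges of $H$ incident to the component, at most $m$ have coefficient
$1$ and at least $m-1$ have coefficient $-1$. Both bounds drop by one if the
component contains $w_1$. Hence, it contributes at most $1$ to the left-hand
side. If it consists of $w_1$ and just one more vertex, then $f\in H$, and it
contributes at most $0$. Each positive contribution thus needs two vertices
other than $v$ and, for odd $n$, other than $w_1$. This gives \eqref{eq:even}
and \eqref{eq:odd}.

\begin{theorem}[{\cite[Theorem~3.8]{BCJ24}}]
For $n\ge4$, every odd star inequality is facet-defining for $\TECSP(K_n)$.
\end{theorem}

\begin{proof}
Let $a$ vanish on all tight sets. By Observation~\ref{obs:facet}(i), it suffices
to show $a=0$. For a matching $M$ of $K_n-v$, let $H_M$ be the union of the
triangles spanned by $v$ and the edges of $M$.

\smallskip
\noindent\textit{Case 1: $n$ is even.} Let $u,w\neq v$ be distinct, and let $M$
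be a perfect matching of $K_n-\{v,w\}$. Both $H_M$ and $H_M\cup\{vw,wu\}$ are
tight, so $a_{wu}=-a_{vw}$, and by symmetry $a_{wu}=-a_{vu}$. Thus, $a$ is a
multiple of the coefficient vector of \eqref{eq:even}, and $a(H_M)=0$ forces
$a=0$.

\smallskip
\noindent\textit{Case 2: $n$ is odd.} On $K_n-w_1$, inequality \eqref{eq:odd}
restricts to one of type \eqref{eq:even}. By Case~1, all edges of $K_n-w_1$ have
weight zero. Let $M$ be a perfect matching of $K_n-\{v,w_1,w_2\}$. For every
vertex $u\notin\{w_1,w_2\}$, including $u=v$, the set $H_M\cup\{vw_2,h,w_1u\}$
is tight, so $a_{w_1u}=-a_h$. For $uu'\in M$, the set
$(H_M\setminus\{uu'\})\cup\{vw_2,h,w_1u,w_1u'\}$ is tight and has weight $-a_h$.
Hence, $a=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have obtained all facet theorems for $\TECSP(G)$ from \cite{BCJ24} using
elementary facts on cuts and cycles and Menger's theorem for two paths. For the
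connectivity cut inequalities, contracting $B$ reduces the problem to the
feasible sets through $e_1$ in a subgraph of $G/B$, that is, to a box
inequality. This suggests looking for further facets in the same way.

\begin{question}
Let $B$ be a nonempty feasible set of $G$. Which facets of $\TECSP(G/B)$ give
rise to facets of $\TECSP(G)$, and how are the new coefficients determined?
\end{question}

\begin{thebibliography}{ACDG20}

\bibitem[ACDG20]{ACDG20}
G.~Averkov, A.~Chavez, J.~A. De~Loera, and B.~Gillespie.
The lattice of cycles of an undirected graph.
arXiv:2002.01001, 2020.

\bibitem[BCJ23]{BCJ23}
J.~Bruckamp, M.~Chimani, and M.~Juhnke.
On the connected blocks polytope.
arXiv:2304.06318, 2023.

\bibitem[BCJ24]{BCJ24}
J.~Bruckamp, M.~Chimani, and M.~Juhnke.
Two-edge-connected (not necessarily spanning) subgraphs and polyhedra.
arXiv:2410.18564, 2024.

\bibitem[BG86]{BG86}
F.~Barahona and M.~Gr\"otschel.
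On the cycle polytope of a binary matroid.
\emph{J. Combin. Theory Ser. B}, 40:40--62, 1986.

\bibitem[BM95]{BM95}
F.~Barahona and A.~R. Mahjoub.
On two-connected subgraph polytopes.
\emph{Discrete Math.}, 147:19--34, 1995.

\bibitem[God93]{God93}
L.~A. Goddyn.
Cones, lattices and Hilbert bases of circuits and perfect matchings.
In \emph{Graph Structure Theory}, volume 147 of \emph{Contemp. Math.}
Amer. Math. Soc., 1993.

\bibitem[Mah94]{Mah94}
A.~R. Mahjoub.
Two-edge connected spanning subgraphs and polyhedra.
\emph{Math. Programming}, 64:199--208, 1994.

\bibitem[Sey79]{Sey79}
P.~D. Seymour.
Sums of circuits.
In \emph{Graph Theory and Related Topics}, pages 341--355. Academic Press, 1979.

\end{thebibliography}

\end{document}
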